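\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\bd}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\bf A Short Proof of Uniform Consistency for Forest-Based Dynamic Covariance Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of Yu, Zhou, Zhang, Chen and Zhu (2025). That theorem bounds the error of a thresholded random forest estimator of a high-dimensional conditional covariance matrix, uniformly in the covariates, in the max, spectral and Frobenius norms. A forest with subsample size $s$ is a conditional expectation of an average of $\lfloor n/s\rfloor$ independent trees, and these trees make fewer than $n$ cuts in total. After symmetrization, the supremum over the covariates is therefore exactly a maximum over at most $n^d$ points. Our only probability inequalities are Jensen's, Markov's and the union bound. The proof allows arbitrary cut positions and covers both infinite forests and sufficiently large finite ones.
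\end{abstract}

\section{Introduction}

Consider $n$ independent copies of a pair $(\bd Y,\bd U)$, with response $\bd Y\in\mathbb R^p$ and covariate vector $\bd U\in[0,1]^d$. Write $\bd m(\bd u)$ and $\Sig(\bd u)=\{\sigma_{jr}(\bd u)\}_{p\times p}$ for the mean and covariance of $\bd Y$ given $\bd U=\bd u$. For $d$ fixed and $p$ much larger than $n$, \citet{yu} estimate the first two conditional moments by honest random forests with subsample size $s$, and then threshold the resulting covariance matrix. Their Theorem 1 gives the entrywise rate
\begin{equation}\label{rate}
\rho_n=\sqrt{\frac{s\log(np)}{n}}+s^{-\gamma},\qquad
\gamma=\frac12\,\frac{\log(1-\omega)}{\log\omega}\,\frac{\pi}{d},
\end{equation}
uniformly in $\bd u$, with corresponding spectral and Frobenius rates under sparsity. Here $\omega$ and $\pi$ are parameters of the splitting rule.

The main difficulty is uniformity in $\bd u$. The forest is discontinuous, so a bound on a fixed net leaves an oscillation term to control. A grid built from the observations depends on the same data as the forest. If the cut positions are randomized, the infinite forest need not be piecewise constant on any finite grid. Nor can one treat the trees one at a time, since a leaf holds only a bounded number of observations.

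We avoid these problems by discretizing last. We first replace the forest by $\lfloor n/s\rfloor$ trees grown on disjoint blocks, then attach random signs to the trees, and only then condition on their partitions. What remains is a step function on at most $n^d$ cells. On each cell it is a sum of independent symmetric variables, so a union bound finishes the argument.

This order of steps leaves no discretization error. It needs no continuity or entropy estimate for the forest, no Hoeffding decomposition and no restriction on where cuts are placed. It also makes the bias deterministic, so that only the expected diameter of the leaf at a \emph{fixed} point is needed. We bound that directly from the top levels of the tree. No result on forests, $U$-processes or thresholding is used without proof.

\subsection{Related work}

Thresholding of static covariance matrices was studied by \citet{bickel} and \citet{rothman}, and \citet{chen} extended it to kernel estimators with one covariate. Our last step is their deterministic argument, written in the entrywise form found in \citet{cai}.

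Apart from \citet{yu}, the closest uniform result is Theorem 5 of \citet{qiu}. It treats infinite honest forests with bounded Hilbert-space responses, cuts at observed covariate values and polynomially growing $s$, using leaf diameter bounds and a discretization of the covariate space. Both papers place their proofs in supplements that were not available to us, so our comparison rests on their main texts. \citet{zhang} obtain uniform rates for a forest with balanced split directions and growing leaves, by approximating all possible leaves with a family of rectangles. \citet{bladt} give elementary proofs of uniform consistency for single honest trees, also with growing leaves. \citet{athey} work at a fixed query point, and \citet{ritz} at finitely many. None of these results contains the theorem considered here.

The devices we use are classical. The block representation is due to \citet{hoeffding}. Its combination with Jensen's inequality and symmetrization appears in \citet[Lemma A.1]{clem}, and counting after symmetrization goes back to \citet{vc}. Our contribution is to combine them with a count of the cuts made by the block trees.

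For the bias, the strategy of converting balanced counts into shrinking side lengths comes from \citet{mein} and \citet{wager}; see also \citet{bett}. The exponent $\gamma$ is that of Wager and Athey, whose argument uses the rectangle approximations of \citet{walther} and a tail bound for the number of cuts in each direction. We stop at a fixed depth, where one regular grid suffices, and take an expectation in place of the tail bound, as \citet{biau} and \citet{duroux} do for centered and median trees.

\subsection{Notation}

Put $[n]=\{1,\dots,n\}$ and $L=\log(np)$. The max, spectral and Frobenius norms of a matrix are $\|\cdot\|_{\max}$, $\|\cdot\|_2$ and $\|\cdot\|_F$. For a vector-valued function $f$ on $[0,1]^d$, let $\|f\|=\sup_{\bd u}\|f(\bd u)\|_\infty$. A box is a product of subintervals of $[0,1]$, and $\diam R$ is the length of the longest side of a box $R$. The letter $C$ denotes a constant that depends only on the constants in the regularity conditions and may change from line to line.

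Section \ref{method} defines the estimator, Section \ref{theory} states the results, and Section \ref{conclusion} concludes. Appendix \ref{conditions} discusses the conditions. Appendix \ref{proofs} contains the complete proofs.

\section{Methodology}\label{method}

We recall the estimator of \citet{yu}. Let $\D=\{(\bd Y_i,\bd U_i)\}_{i=1}^n$. To treat both moments at once, let $\bd W$ stand for either $\bd Y$ or $\operatorname{vec}(\bd Y\bd Y^\top)$, and put $\bd g(\bd u)=\E(\bd W\mid\bd U=\bd u)$.

To grow a tree, draw $s$ indices in random order without replacement and divide them at random into halves $\mathcal J_1$ and $\mathcal J_2$. Let $\nu=|\mathcal J_2|$, a fixed rounding of $s/2$. The cube is divided recursively by cuts $\{u_j\le c\}$, $\{u_j>c\}$, giving a partition $\Pi$ into leaves. The tree is \emph{honest}: the cuts depend only on the $\mathcal J_1$ observations, the $\mathcal J_2$ covariates and an independent random seed. The splitting criterion plays no role below and may differ for the two choices of $\bd W$. With $R(\bd u)$ the leaf containing $\bd u$, the tree predicts
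\[
T(\bd u)=\sum_{i=1}^n w_i(\bd u)\bd W_i,\qquad
w_i(\bd u)=\frac{\mathbb I\{i\in\mathcal J_2,\ \bd U_i\in R(\bd u)\}}{|\{l\in\mathcal J_2:\bd U_l\in R(\bd u)\}|}.
\]
Let $\mathcal G$ be the $\sigma$-field generated by the selected indices, the seed, the covariates and the $\mathcal J_1$ responses. It determines $\Pi$ and the weights. Since the observations are independent, for $f\ge0$ or $f(\bd W)$ integrable,
\begin{equation}\label{honest}
\E\Big\{\sum_i w_i(\bd u)f(\bd W_i)\Bigm|\mathcal G\Big\}=\sum_i w_i(\bd u)\,\E\{f(\bd W_i)\mid\bd U_i\}.
\end{equation}

The forest $F_B$ averages $B$ trees drawn independently given $\D$. Its limit as $B\to\infty$ is $F_\infty=\E(T\mid\D)$. The two choices of $\bd W$ give forest weights $\alpha_i(\bd u)$ and $\beta_i(\bd u)$, respectively, and
\[
\widehat\Sig(\bd u)=\sum_i\beta_i(\bd u)\bd Y_i\bd Y_i^\top-\widehat{\bd m}(\bd u)\widehat{\bd m}(\bd u)^\top,
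\qquad \widehat{\bd m}(\bd u)=\sum_i\alpha_i(\bd u)\bd Y_i .
\]
A shrinkage operator $s_\lambda:\mathbb R\to\mathbb R$ vanishes on $[-\lambda,\lambda]$ and satisfies $|s_\lambda(z)|\le|z|$ and $|s_\lambda(z)-z|\le\lambda$. The final estimator $\widetilde\Sig(\bd u)$ applies $s_{\lambda_n(\bd u)}$ to the off-diagonal entries of $\widehat\Sig(\bd u)$ and keeps its diagonal.

\section{Theory}\label{theory}

For $0\le q<1$, the class $\mathcal U(q,c_0(p),M_1;[0,1]^d)$ consists of the covariance functions with
\[
\sup_{\bd u}\sigma_{jj}(\bd u)<M_1
\quad\text{and}\quad
\sup_{\bd u}\sum_{r=1}^p|\sigma_{jr}(\bd u)|^q\le c_0(p)\qquad\text{for all }j\in[p],
\]
where $0^0=0$. We assume $p\ge n$, which covers the regime $n\ll p$ of \citet{yu}. The following conditions are theirs. The dimension $d$ and all bounds in the conditions are free of $n$ and $p$.

\subsection*{Regularity Conditions:}

\begin{enumerate}
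\item[(a)] $\bd U$ is uniform on $[0,1]^d$.
\item[(b)] For both choices of $\bd W$, $\|\bd g(\bd u)-\bd g(\bd u')\|_\infty\le C_L\|\bd u-\bd u'\|_\infty$.
\item[(c)] There are $\sigma_B,b_0>0$ such that, for both choices of $\bd W$, every coordinate $a$, every $\bd u$ and every integer $l\ge2$,
\[
\big|\E[\{W_a-g_a(\bd u)\}^l\mid\bd U=\bd u]\big|\le\tfrac12\,l!\,\sigma_B^2b_0^{\,l-2}.
\]
\item[(d)] For both choices of $\bd W$, $\E\|T\|$ is bounded.
\item[(e)] The trees are honest and symmetric in the observations. Each child receives at least a fraction $\omega\in(0,0.2]$ of the $\mathcal J_2$ points of its parent, and each leaf holds between $k$ and $2k-1$ of them. Given the earlier cuts, a cut uses any given coordinate with probability at least $\pi/d$, where $\pi\in(0,1]$. Finally, $s\to\infty$ and $s/n\to0$.
\end{enumerate}
By \eqref{honest} and (b), $\|\bd g\|\le C_L+\E\|T\|$. Thus (d) implies the following weaker condition, which is all we use of it.
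\begin{enumerate}
\item[(d$'$)] $\|\bd m\|\le M_0$.
\end{enumerate}

Two conventions are implicit in the original statement. First, $c_0(p)$ stays bounded away from zero. Second, the forest is large: the discussion following the original theorem lets $B\to\infty$. We allow $B=\infty$ as well as every finite $B\ge nL^2/s$. Appendix \ref{conditions} shows that the statement becomes false if either convention, or (d$'$), is simply omitted.

\begin{theorem}[Uniform rates; Theorem 1 of \citealp{yu}]\label{main}
Assume (a)--(c), (e), either (d) or (d$'$), and $s\log(p)/n\to0$. Let $\rho_n$ be as in \eqref{rate}. There is a constant $C_1$ such that, for all large $n$, with probability at least $1-6/(np)$,
\begin{equation}\label{entry}
\sup_{\bd u}\|\widehat\Sig(\bd u)-\Sig(\bd u)\|_{\max}\le C_1\rho_n .
\end{equation}
Let $\lambda_n(\bd u)=M(\bd u)\rho_n$ with $2C_1\le M(\bd u)\le\overline M<\infty$. If $\Sig\in\mathcal U(q,c_0(p),M_1;[0,1]^d)$, then on the event \eqref{entry},
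\begin{align*}
\sup_{\bd u}\|\widetilde\Sig(\bd u)-\Sig(\bd u)\|_{\max}&\le C_2\,\rho_n,\\
\sup_{\bd u}\|\widetilde\Sig(\bd u)-\Sig(\bd u)\|_2&\le C_2\,c_0(p)\,\rho_n^{1-q},\\
p^{-1}\sup_{\bd u}\|\widetilde\Sig(\bd u)-\Sig(\bd u)\|_F^2&\le C_2\,c_0(p)\,\rho_n^{2-q}.
\end{align*}
Here $C_1$ depends only on the constants in the conditions, and $C_2$ only on $\overline M$ and $\inf_pc_0(p)$.
\end{theorem}

How large $n$ must be depends only on the constants in the conditions and on the sequences $s$ and $p$. The three $\mathcal O_p$ bounds of the original theorem therefore hold uniformly over the class.

The proof starts from $F_\infty-\bd g=(F_\infty-\E T)+(\E T-\bd g)$. Lemma \ref{step} bounds the first term and gives the first summand of $\rho_n$. Lemma \ref{leaf} bounds the second term and gives the second summand. Theorems 2 and 3 of \citet{yu} follow on the same event.

\begin{corollary}[Sparsity pattern and inverse]\label{cor}
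Under the assumptions of Theorem \ref{main}, the following hold on the event \eqref{entry} for all $\bd u$.
\begin{enumerate}
\item[(i)] Every zero off-diagonal entry of $\Sig(\bd u)$ is estimated as zero, and every entry with $|\sigma_{jr}(\bd u)|>\lambda_n(\bd u)+C_1\rho_n$ is estimated with the correct sign. This part does not require $\Sig\in\mathcal U$.
\item[(ii)] If all eigenvalues of all $\Sig(\bd u)$ are at least $\epsilon>0$ and $c_0(p)\rho_n^{1-q}\to0$, then for large $n$ the spectral and Frobenius bounds also hold for $\widetilde\Sig(\bd u)^{-1}-\Sig(\bd u)^{-1}$, with $C_2$ depending also on $\epsilon$.
\end{enumerate}
\end{corollary}

\section{Conclusion}\label{conclusion}

The uniform rates of \citet{yu} follow from two elementary facts. Trees grown on disjoint blocks make few cuts in total, and a regular random-split tree shrinks the cell of a fixed point geometrically in expectation. The first fact uses neither the covariate distribution nor the balance of the splits. It therefore applies to other honest, subsampled forests with axis-aligned cuts, for which only a pointwise bias bound remains to be supplied.

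\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\section*{Appendix}

\section{Justification of the conditions}\label{conditions}

The examples below explain our reading of the original statement. They are not used in the proofs.

\paragraph{The mean.} If (d) meant only that $\E\|T\|$ is finite for each $n$, it would follow from (b) and (c), and the theorem would be false. To see this, take $B=\infty$, $p=n^2$, $A=\log n$ and $s=\lfloor n/A^2\rfloor$, so that $\rho_n\to0$. Let
\[
\bd Y=(A\xi,\ \eta/A,\ 0,\dots,0)^\top,
\]
where $\xi$, $\eta$ and $\bd U$ are independent, $\eta$ is a fair sign, and $\xi$ is a sign with $P(\xi=-1)=1/n$. For large $n$ and all $l\ge2$,
\[
\E|Y_1-\E Y_1|^l\le(2A)^le^{-A}\le4A^2e^{-A/2}\,4^{l-2}(l-2)!\le4^{l-2}(l-2)!\,.
\]
All other centered coordinates of $\bd Y$ and $\bd Y\bd Y^\top$ are bounded by $1$. So (c) holds with $b_0=4$ and $\sigma_B^2=\operatorname{Var}(Y_1Y_2)=1$. Also (b) holds, and $\Sig$ is diagonal with entries tending to zero.

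With probability tending to $1/e$, exactly one observation $i$ has $\xi_i=-1$. Its weight $\alpha=\alpha_i(\bd U_i)$ lies between $\nu/\{(2k-1)n\}$ and $\nu/n$. On that event,
\[
\widehat\sigma_{11}(\bd U_i)=A^2-A^2(1-2\alpha)^2=4A^2\alpha(1-\alpha)\ge\frac{2-o(1)}{2k-1},
\]
so the estimator is not uniformly consistent.

\paragraph{The number of trees.} Let $B=1$ and $\bd Y=(\eta,0,\dots,0)^\top$. By honesty, with probability at least $2^{1-2k}$ all the signs averaged in $\widehat{\bd m}(\bd u)$ equal $1$. Then $\widehat\sigma_{11}(\bd u)=0$, although $\sigma_{11}(\bd u)=1$.

\paragraph{The sparsity radius.} Let $\bd Y=(U_1,0,\dots,0)^\top$, where $U_1$ is the first coordinate of $\bd U$. Then $\Sig\equiv0$ lies in the class however small $c_0(p)$ is. Suppose that $B=\infty$, $k\ge2$, and both forests use the same splitting rule, which ignores the responses. Then $\widehat\sigma_{11}(\bd u)$ is a weighted sample variance and is almost surely positive. Since the diagonal is not thresholded, the spectral and Frobenius bounds fail if $c_0(p)\to0$ fast enough.

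\section{Proofs}\label{proofs}

Tree predictions are continuous along coordinatewise increasing sequences of points. By dominated convergence, so are their expectations. The norms $\|\cdot\|$ below are therefore suprema over rational points and are measurable.

\begin{lemma}[Averages of independent trees]\label{step}
Let $(T_b,\Pi_b)$, $b\in[N]$, be independent and identically distributed, where $\Pi_b$ is a tree partition of $[0,1]^d$ with at most $s$ leaves and $T_b:[0,1]^d\to\mathbb R^{p'}$ is constant on each leaf. Suppose that, for some $K>0$,
\begin{equation}\label{cosh}
\E\big[\cosh\{T_{ba}(\bd u)/K\}\bigm|\Pi_b\big]\le2\qquad\text{for all }\bd u\text{ and }a\in[p'].
\end{equation}
Put $Z=\|N^{-1}\sum_bT_b-\E T_1\|$. If $\log\{2p'(Ns)^d\}\le\ell\le N$, then for every $\sigma$-field $\mathcal F$,
\[
P\big\{\E(Z\mid\mathcal F)>6K\sqrt{\ell/N}\big\}\le e^{-\ell}.
\]
In particular, this bound holds for $Z$ itself.
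\end{lemma}

\begin{proof}
Rescale so that $K=1$, and put $\theta=\sqrt{\ell/N}\le1$. Let $T_b'$ be independent copies of the trees and $\varepsilon_b$ independent fair signs. Jensen's inequality and the symmetry of $T_b-T_b'$, followed by convexity, give
\[
\E e^{\theta NZ/2}\le\E\exp\Big\{\frac\theta2\Big\|\sum_b\varepsilon_b(T_b-T_b')\Big\|\Big\}
\le\E\exp\Big\{\theta\Big\|\sum_b\varepsilon_bT_b\Big\|\Big\}.
\]
Write $\E_\Pi$ for expectation given $\Pi_1,\dots,\Pi_N$. Under this conditioning the trees remain independent and satisfy \eqref{cosh}. The partitions contain fewer than $Ns$ cuts in total. Extending every cut across the cube gives at most $(Ns)^d$ cells, on each of which all the $T_b$ are constant. Let $G$ contain one point from each cell. Since $e^{|x|}\le2\cosh x$,
\[
\E_\Pi\exp\Big\{\theta\Big\|\sum_b\varepsilon_bT_b\Big\|\Big\}
\le2\sum_{\bd u\in G}\sum_{a=1}^{p'}\prod_{b=1}^N\E_\Pi\cosh\{\theta T_{ba}(\bd u)\}
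\le2p'(Ns)^d(1+\theta^2)^N\le e^{2\ell}.
\]
The middle step uses $\cosh(\theta x)-1\le\theta^2(\cosh x-1)$, which follows from the power series. By Jensen's inequality, $\E\exp\{\theta N\E(Z\mid\mathcal F)/2\}\le e^{2\ell}$. Markov's inequality now gives $P\{\E(Z\mid\mathcal F)>6\theta\}\le e^{2\ell-3\ell}$.
\end{proof}

\begin{lemma}[The leaf at a fixed point]\label{leaf}
Under (a) and (e), $\sup_{\bd u}\E\diam R(\bd u)\le Cs^{-\gamma}$.
\end{lemma}

\begin{proof}
Since diameters are at most $1$, we may assume that $\nu$ is large. For a box $R$, let $\#R$ be the number of $\mathcal J_2$ covariates in $R$, and let $v(R)=\nu\operatorname{vol}(R)$.

For fixed $R$, the count is binomial with mean $v=v(R)$, so $\E e^{z\#R}\le e^{v(e^z-1)}\le e^{v(z+z^2)}$ for $|z|\le1$. Markov's inequality with $z=\pm1/10$ gives
\[
P\{|\#R-v|>v/10+10x\}\le2e^{-x}.
\]
Apply this with $x=(2d+1)\log\nu$ to the at most $\nu^{2d}$ nondegenerate closed boxes with corners in $\{0,1/\nu,\dots,1\}^d$. Almost surely no covariate lies on the boundary of such a box. Up to these boundaries, every box lies between two grid boxes, the inner one possibly empty, whose values of $v$ differ by at most $2d$. So on an event $\mathcal A$ of probability at least $1-2/\nu$, every box satisfies $|\#R-v(R)|\le v(R)/10+C\log\nu$. For large $\nu$ it follows that, on $\mathcal A$,
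\begin{equation}\label{count}
\tfrac89\,v(R)\le\#R\le\tfrac{10}9\,v(R)\qquad\text{whenever }\#R\ge\nu^{1/5}.
\end{equation}

Let $t=\lfloor\frac45\log\nu/\log(1/\omega)\rfloor$. Every node of depth at most $t$ holds at least $\omega^t\nu\ge\nu^{1/5}>2k-1$ points, so it is not a leaf and \eqref{count} applies to it. On $\mathcal A$, each of the first $t$ cuts on the path to $\bd u$ therefore gives both children at least a fraction $\frac89\cdot\frac9{10}\,\omega=\frac45\omega$ of the parent's volume. Hence it multiplies the length of the side being cut by at most $1-\frac45\omega$.

Let $S_j$ be the number of these $t$ cuts that use coordinate $j$. We have shown that
\[
\diam R(\bd u)\le\mathbb I\{\mathcal A^c\}+\sum_{j=1}^d\big(1-\tfrac45\omega\big)^{S_j}.
\]
Taking expectations, and conditioning on the earlier cuts one level at a time, we obtain from (e)
\[
\E\diam R(\bd u)\le\frac2\nu+d\Big(1-\frac{4\omega\pi}{5d}\Big)^t
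\le\frac2\nu+C\exp\Big\{-\frac{16\,\omega}{25}\,\frac\pi d\,\frac{\log\nu}{\log(1/\omega)}\Big\}.
\]
As $\omega\le1/5$, we have $-\frac12\log(1-\omega)\le\frac{\omega}{2(1-\omega)}\le\frac58\omega<\frac{16}{25}\omega$. The right side is thus at most $C\nu^{-\gamma}$, and $\nu\ge s/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since $p\ge n$, we have $sL/n\to0$ and $\rho_n\to0$. In Steps 1--3, fix either choice of $\bd W$. Its dimension is $p'\le p^2$.

\emph{Step 1: one tree.} By (d$'$) and (c) with $l=2$, $\|\bd g\|\le M_0+M_0^2+\sigma_B^2$. Choose a constant $K_0\ge\max\{\|\bd g\|,\,b_0+\sigma_B\}$. Summing the even moments in (c) gives
\[
\E\Big[\cosh\frac{W_a-g_a(\bd U)}{K_0}\Bigm|\bd U\Big]\le1+\frac{\sigma_B^2}{2(K_0^2-b_0^2)}\le2 .
\]
Also $\cosh\{g_a(\bd U)/K_0\}\le\cosh1<2$. With $K=2K_0$, convexity yields
\begin{equation}\label{moment}
\E\{\cosh(W_a/K)\mid\bd U\}\le2 .
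\end{equation}
Again by convexity, $\cosh\{T_a(\bd u)/K\}\le\sum_iw_i(\bd u)\cosh(W_{ia}/K)$. So \eqref{honest} and \eqref{moment} show that a tree satisfies \eqref{cosh}. It has at most $s$ leaves, since none is empty. Identity \eqref{honest} also gives $\E T(\bd u)=\E\sum_iw_i(\bd u)\bd g(\bd U_i)$. Hence, by (b) and Lemma \ref{leaf},
\begin{equation}\label{bias}
\|\E T-\bd g\|\le C_L\sup_{\bd u}\E\diam R(\bd u)\le Cs^{-\gamma}.
\end{equation}

\emph{Step 2: the infinite forest.} Let $N=\lfloor n/s\rfloor$. Permute the observations uniformly at random, divide the first $Ns$ into $N$ blocks of size $s$, and grow a tree $T_b$ on block $b$ with its own seed. The blocks are disjoint, so the pairs $(T_b,\Pi_b)$ are independent copies of $(T,\Pi)$. Each block is a uniform subsample, so $\E(T_b\mid\D)=F_\infty$. Therefore
\[
\|F_\infty-\E T\|\le\E\Big(\Big\|\frac1N\sum_{b=1}^NT_b-\E T\Big\|\Bigm|\D\Big).
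\]
For large $n$, Lemma \ref{step} applies with $\ell=(d+2)L$. Together with \eqref{bias}, it gives $\|F_\infty-\bd g\|\le C\rho_n$ with probability at least $1-1/(np)$.

\emph{Step 3: finite forests (not needed if $B=\infty$).} By \eqref{moment} and Markov's inequality, $\max_i\|\bd W_i\|_\infty\le4KL$ except with probability $4np^2e^{-4L}\le1/(np)$. Given such data, the $B$ trees are independent and identically distributed with mean $F_\infty$, and they satisfy \eqref{cosh} with $4KL$ in place of $K$. The ratio $\log(Bnp)/B$ decreases in $B$ and is at most $3s/(nL)$ for $B\ge nL^2/s$. So Lemma \ref{step} applies conditionally on $\D$, with $N=B$ and $\ell=(d+2)\log(Bnp)$. Except with a further probability $1/(np)$, it gives
\[
\|F_B-F_\infty\|\le CL\sqrt{s/(nL)}\le C\rho_n .
\]

\emph{Step 4: the covariance matrix.} With probability at least $1-6/(np)$, both forests are now within $C\rho_n$ of their targets. By (d$'$), the entries of $\widehat{\bd m}\widehat{\bd m}^\top-\bd m\bd m^\top$ are then at most $2M_0C\rho_n+C^2\rho_n^2$ in absolute value. This proves \eqref{entry}.

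On that event, fix $\bd u$, and write $\lambda=\lambda_n(\bd u)$ and $\bd\Delta=\widetilde\Sig(\bd u)-\Sig(\bd u)$. We have $|\widehat\sigma_{jr}-\sigma_{jr}|\le\lambda/2$, so $|\Delta_{jr}|\le3\lambda/2$ for all $j,r$. This is the max norm bound. If $j\ne r$ and $|\sigma_{jr}|\le\lambda/2$, the entry is set to zero and $|\Delta_{jr}|=|\sigma_{jr}|$. Thus $|\Delta_{jr}|\le3\min(|\sigma_{jr}|,\lambda)$ for every $j\ne r$, while $|\Delta_{jj}|\le\lambda$. For $h=1,2$ and $\rho_n\le1$, we get
\[
\max_j\sum_{r=1}^p|\Delta_{jr}|^h
\le\lambda^h+3^h\lambda^{h-q}\max_j\sum_{r=1}^p|\sigma_{jr}|^q
\le C_2\,c_0(p)\,\rho_n^{h-q}.
\]
The matrix $\bd\Delta$ is symmetric, so the case $h=1$ bounds $\|\bd\Delta\|_2$. The case $h=2$ bounds $p^{-1}\|\bd\Delta\|_F^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If $j\ne r$ and $\sigma_{jr}=0$, then $|\widehat\sigma_{jr}|\le\lambda$, so the entry is set to zero. For every entry, $|\Delta_{jr}|\le\lambda+C_1\rho_n$, which gives the claim about signs. For (ii), Theorem \ref{main} gives $\|\bd\Delta\|_2\le\epsilon/2$ for large $n$, so $\|\widetilde\Sig^{-1}\|_2\le2/\epsilon$. The identity $\widetilde\Sig^{-1}-\Sig^{-1}=-\widetilde\Sig^{-1}\bd\Delta\Sig^{-1}$ then bounds the spectral and Frobenius norms of the left side by $2\epsilon^{-2}$ times those of $\bd\Delta$.
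\end{proof}

\end{document}
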